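# How Accurate Must the Solver Be? Sharp Tolerances for Alternating Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating minimization completes an $n\times n$ matrix of rank $k$ by solving one small regression for each row and column. Gu, Song, Yin and Zhang [GSYZ24] proved that it converges when every step uses fresh samples and every regression is solved to inverse polynomial relative error. We determine how large an approximation ratio the method can tolerate from a warm start.

With fresh samples, the threshold is $\sqrt2$. If one sample with $d=n^{o(1)}$ entries per row is reused in every step, the threshold is $1+n^{-\log k/\log d+o(1)}$. Above it, a solver can make the output arbitrarily wrong, even though the exact method converges on the same data. High accuracy is therefore unnecessary in the model of [GSYZ24], but necessary once samples are reused.

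## 1 Introduction

Alternating minimization fixes one factor of a low rank model, fits the other by least squares, and repeats. Implementations often solve the regressions only approximately. To account for this, [GSYZ24] showed that the analysis of [JNS13] survives if each residual is within a factor $1+\epsilon$ of optimal. Their $\epsilon$ is polynomially small in $n$, in the condition number and in the target accuracy. This leads them to discard sketch-and-solve in favor of a high accuracy solver.

Their proof also draws a fresh sample at every step, whereas implementations reuse one sample. Both requirements look like conveniences of the analysis. We ask:

> *What is the largest approximation ratio for which every regression solver makes alternating minimization converge?*

It turns out that either requirement can be dropped, but not both.

**Theorem 1.1** (Informal version of Theorems 4.1–4.3). *Run alternating minimization on an incoherent rank-$k$ matrix from a warm start, with $d\ge k\,\mathrm{polylog}(n)$ observed entries per row in each step.*

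- *With fresh samples, every ratio below $\sqrt2$ is tolerated, and no ratio above $\sqrt2$ is.*
- *With one reused sample, $d=n^{o(1)}$ and $k\ge C\log d$, the largest ratio tolerated on all instances is $1+n^{-\log k/\log d+o(1)}$.*

For example, take $k=\log n$ and $d=\log^5n$. The ratio $1.4$ is safe with fresh samples, while $1+n^{-0.19}$ is unsafe with reuse. If $k$ is superpolylogarithmic and $d=k\,\mathrm{polylog}(n)$, reuse requires ratio $1+n^{-1+o(1)}$.

The results concern the unregularized update and worst-case solvers, of which only the approximation ratio is known. We make no claim that random rounding errors cause failure.

**Roadmap.** Section 2 discusses earlier work, and Section 3 defines the model. Section 4 explains the ideas and states the theorems. Section 5 concludes. The proofs are in the appendix.

## 2 Related Work

**Inexact updates.** The closest work is [GSYZ24]. Hardt [Har14] analyzes alternating minimization as a noisy power method, and Chien et al. [CJK+21] add random noise to its updates for privacy. These works give sufficient conditions for convergence. We know of no earlier lower bound on the solver accuracy.

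**Sample reuse.** Leave-one-out arguments remove sample splitting for gradient methods [MWCC20, DC20]. Cai, Lu and You [CLY26] obtain nearly optimal sample complexity for Riemannian methods. Hariri [Har26] obtains the optimal order with a spectral iteration that reuses one sample, in exact real arithmetic. Those results are global, and we do not improve their sample counts. Our Lemma D.2 follows the pattern of [CLY26], in which a finite leave-one-out phase precedes deterministic contraction.

**Ingredients of the lower bound.** Gamarnik and Misra [GM16] view alternating minimization as message passing on the sampling graph. Factors that escape to infinity are a known feature of problems with missing data [GG11, TTV19]. We also use Kashin representations [LV10], which expand a vector with uniformly small coefficients.

## 3 Preliminary

**Notations.** The letters $C$ and $c$ denote large and small absolute constants that may change between occurrences, and $n$ is sufficiently large. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|Z\|_{2,\infty}$ for the largest row norm. The rows of $Z$, as column vectors, are $z_i$.

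Let $M=U\Sigma V^\top\in\mathbb R^{n\times n}$ be the SVD of a rank-$k$ matrix, scaled so that $\sigma_k(M)=1$. We assume $\mu$-incoherence as normalized in [GSYZ24]: all rows of $U$ and $V$ have norm at most $r:=\mu\sqrt{k/n}$.

A *sample of degree $d$* contains each entry independently with probability $p=d/n$. We regard it as a bipartite graph on rows and columns. For a vertex $\nu$, let $N(\nu)$ be its neighborhood, and let $Z_{[\nu]}$ consist of the rows of $Z$ indexed by $N(\nu)$. Put

$$s=\mu\sqrt k,\qquad \theta=\frac{s}{\sqrt d}=\frac r{\sqrt p},\qquad \eta=\theta\sqrt{\log n},\qquad \gamma=\sqrt{\frac{p}{\log n}},\qquad D=\frac{\log n}{\log d}.$$

Thus $r=\eta\gamma$. We always assume $d\ge C\mu^2k\log n$, so $\eta$ is below any constant we need. We use two further norms:

$$\|A\|_\star=\max\{\|A\|_F,\ \gamma^{-1}\|A\|_{2,\infty}\},\qquad \|A\|_{\rm row}=\sqrt n\,\|A\|_{2,\infty}.$$

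**Definition 3.1** (Warm start). If $U^\top X$ is invertible, the *error matrix* of $X\in\mathbb R^{n\times k}$ is $A=(X(U^\top X)^{-1}-U)\Sigma$. Then $U^\top A=0$, and $X$ has the same column space as $U+A\Sigma^{-1}$. We call $X$ *$\delta$-warm* if $\|A\|_\star\le\delta$. Right factors are treated in the same way, with $V$ in place of $U$.

**Algorithm 1** (Alternating minimization with ratio $\alpha$). Set $Z_0=X_0$. For $t=1,\dots,T$, use a sample $\Omega_t$ as follows.

1. If $t$ is odd, obtain for each column $j$ an answer $\hat z_j$ with
$$\|(Z_{t-1})_{[j]}\hat z_j-M_{N(j),j}\|\le\alpha\min_z\|(Z_{t-1})_{[j]}z-M_{N(j),j}\|.$$
Collect the answers in $\hat Z_t$, and set $M_t=Z_{t-1}\hat Z_t^\top$.
2. If $t$ is even, do the same for the rows, and set $M_t=\hat Z_tZ_{t-1}^\top$.
3. Set $Z_t=\hat Z_tQ_t$ for an invertible $Q_t$, for instance by QR factorization.

We call $Z_{t-1}$ the *design* at step $t$. Answers that satisfy the inequality are *admissible*, and an execution is an *$\alpha$-run*. Replacing a design $Z$ by $ZQ$ maps its admissible answers by $z\mapsto Q^{-1}z$. Hence the possible sequences $(M_t)$ do not depend on the $Q_t$, and we may choose these freely.

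The start $X_0$ is fixed before sampling. In the *fresh model*, each $\Omega_t$ has degree $d$ and is independent of everything before step $t$. In the *reuse model*, all $\Omega_t$ equal one sample $\Omega$ of degree $d$. A solver may depend on $M$, on $T$, and on all samples drawn so far.

## 4 Technical Overview

### 4.1 The Constant $\sqrt2$

Write $\beta=\sqrt{\alpha^2-1}$. By Pythagoras, a solver may move the fitted values by $\beta$ times the optimal residual. An error matrix $A$ produces a total residual of about $\sqrt p\,\|A\|_F$, and an exact step removes almost all of the error. So the next error can be about $\beta\|A\|_F$, and the critical value is $\beta=1$. A fresh sample keeps the error spread over the rows, whatever the solver did earlier.

### 4.2 Focusing Errors Along a Reused Sample

To first order, an exact step turns the row errors $a_i$ into the column errors

$$f_j\approx-\frac1p\sum_{i\in N(j)}u_i\,\langle a_i,v_j\rangle .$$

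If the $a_i$ are suitable multiples of $v_j$, then $f_j$ can point in any direction and be about $\sqrt k$ times longer than each of them. This is compatible with contraction in Frobenius norm, because $d$ erroneous rows have become one.

A solver that sees the sample can apply this idea recursively. It plants tiny errors at distance about $D$ from a chosen row. The following steps carry them inward and amplify them by about $k^{D/2}$. On arrival, they make the regression of that row almost singular. The row becomes as large as we like, and it can then be kept large.

### 4.3 The Matching Upper Bound

In each step, a perturbation of the exact run grows by at most a factor $Cs$ in row norm. Its Frobenius norm is multiplied by at most $Cs/\sqrt d$. The two norms differ by at most $\sqrt n=d^{D/2}$, so the growth can last for only $D$ steps.

### 4.4 Putting Things Together

**Theorem 4.1** (Fresh samples). *Let $\alpha\ge1$ with $\alpha\ne\sqrt2$, and put $g=\min\{1,|\beta-1|\}$. Suppose that $d\ge C\mu^2k\log n/g^2$ and that $X_0$ is $\delta$-warm with $\delta\le cg$. Let $A_0$ be its error matrix. In the fresh model, each conclusion below holds for all $t\le T$ with probability at least $1-Tn^{-10}$.*

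- *Part 1. If $\alpha<\sqrt2$, every solver gives $\|M_t-M\|_F\le3\delta\,(\frac{1+\beta}2)^{t-1}$.*
- *Part 2. If $\alpha>\sqrt2$, some solver gives $\|M_t-M\|_F\ge\frac12\|A_0\|_F$.*

**Theorem 4.2** (Reuse, sufficient accuracy). *Suppose that $d\ge C\mu^2k\log^3n$, that $X_0$ is $(1/d)$-warm, and that*

$$\epsilon\le d^{-1}(C\mu^2k)^{-D}.$$

*With probability at least $1-n^{-10}$, every $(1+\epsilon)$-run in the reuse model satisfies $\|M_t-M\|_F\le(C\theta)^t$ for all $t\ge1$.*

For the lower bound, call a triple $(U,W,V)$ of $n\times k$ matrices *spread* if:

- $[U\ W]$ and $V$ have orthonormal columns;
- all rows of $U$, $W$ and $V$ have norms in $[\frac12\sqrt{k/n},\,2\sqrt{k/n}]$;
- $\|Uz\|_1$ and $\|Vz\|_1$ are at least $\frac12\sqrt n\,\|z\|$ for all $z$.

Orthonormalized random sign matrices are spread with high probability (Lemma E.3).

**Theorem 4.3** (Reuse, necessary accuracy). *Suppose that $Ck\log n\le d\le n^{1/4}$ and $k\ge C\log d$. Let $(U,W,V)$ be spread, let $M=UV^\top$, and take the $(1/d)$-warm start $X_0=U+d^{-3/2}W$. Suppose that*

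$$\epsilon\ge d^{7}(k/C)^{-D}.$$

*With probability at least $1-n^{-10}$, the following hold in the reuse model.*

- *Part 1. The exact run converges linearly to $M$.*
- *Part 2. For every $T$ and every $R$, some $(1+\epsilon)$-run has $\|M_t-M\|_F\ge R$ for all $D<t\le T$. After its first step, this run can be required to obey any prescribed ratio $\alpha'>1$.*

Since $d\to\infty$, we have $C^D=n^{o(1)}$. Also $k^{-D}=n^{-\log k/\log d}$. For $\mu=2$ and $d=n^{o(1)}$, Theorems 4.2 and 4.3 therefore match up to a factor $n^{o(1)}$. This gives Theorem 1.1.

**Comparison with [GSYZ24].** In their model, Theorem 4.1 replaces the inverse polynomial tolerance by the optimal constant. Constant accuracy sketch-and-solve thus suffices. In the reuse model, which they do not analyze, Theorem 4.2 justifies their high accuracy solver, and Theorem 4.3 shows that a constant accuracy guarantee is insufficient. Neither tolerance depends on the condition number or the target accuracy.

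The proof of Theorem 4.1 also shows that $O(\log d)$ fresh steps turn a $c$-warm start into the start required by Theorem 4.2.

## 5 Conclusion

Sample splitting changes the stability of alternating minimization by a polynomial factor. A reused sample lets small errors focus on one row, while fresh samples prevent this. Two questions remain open. Do solvers with independent random errors tolerate a constant ratio under reuse? Can a single run, chosen without knowing $T$, be made to fail forever?

# Appendix

**Roadmap.** Section A collects sampling estimates, and Section B describes one step in terms of error matrices. Sections C, D and E prove Theorems 4.1, 4.2 and 4.3. We describe column steps, and row steps follow by transposition.

## A Probability Tools

Put $\lambda=\theta+\eta^{3/2}$. Then $\lambda\le2\eta$ always, and $\lambda\le2\theta$ when $d\ge\mu^2k\log^3n$.

**Lemma A.1.** *With probability at least $1-n^{-20}$, a sample satisfies the following properties and their transposes. We then call it good.*

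- *(G1) $d/2\le|N(j)|\le2d$ for all $j$.*
- *(G2) $\|U_{[j]}^\top U_{[j]}-pI\|\le C\eta p$ for all $j$.*
- *(G3) $\sum_j\|U_{[j]}^\top H_{[j]}v_j\|^2\le(C\lambda p)^2\|H\|_F^2$ for all $H$ with $U^\top H=0$.*

*Moreover, if $Z$ is independent of $N(\nu)$, then with probability at least $1-n^{-20}$,*

$$\|Z_{[\nu]}\|_F\le C\sqrt p\,\|Z\|_\star.\tag{1}$$

*Proof.* Bernstein's inequality gives (G1) and (1). The matrix Chernoff bound [Tro12] gives (G2).

For (G3), let $\xi_{ij}$ be the sampling indicators. Let $B_{ij}$ be the $nk\times nk$ matrix whose only nonzero block is $u_iv_j^\top$, in position $(j,i)$. Since $U^\top H=0$, we have $U_{[j]}^\top H_{[j]}v_j=\sum_i(\xi_{ij}-p)u_iv_j^\top h_i$. It therefore suffices to bound $J=\|\sum(\xi_{ij}-p)B_{ij}\|$.

Symmetrization gives $\mathbb EJ\le C\,\mathbb E\|Y\|$, where $Y=\sum g_{ij}\xi_{ij}B_{ij}$ and the $g_{ij}$ are independent standard Gaussians. By [BBvH23, Corollary 2.2 and Lemma 2.5], a centered Gaussian matrix of dimension $m$ satisfies

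$$\mathbb E\|Y\|\le2\sigma+C\sqrt{\sigma\upsilon}\,\log^{3/4}m,$$

where $\sigma^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\}$ and $\upsilon^2$ is the norm of the covariance matrix of its entries.

Apply this conditionally on $\xi$. The blocks are disjoint, so $\upsilon\le r^2=\theta^2p$. Also $\sigma\le r\max_{i,j}\{\|U_{[j]}\|,\|V_{[i]}\|\}\le r$, so (G2) gives $\mathbb E\sigma\le2r\sqrt p=2\theta p$. Hence $\mathbb EJ\le C\lambda p$.

Finally, $J$ is a convex $r^2$-Lipschitz function of $\xi$. Convex concentration [BLM13, Theorem 6.10] gives $\Pr[J\ge\mathbb EJ+x]\le e^{-x^2/(2r^4)}$. Take $x=Cr^2\sqrt{\log n}\le C\theta p$. ∎

## B Update Rules

Take the design $X=U+A\Sigma^{-1}$ with $U^\top A=0$, and write the answers as $V\Sigma+F$. The residual of column $j$ is $A_{[j]}v_j+X_{[j]}f_j$. An exact solution is $F=\Phi(A)$, with rows

$$\Phi(A)_j=-X_{[j]}^\dagger A_{[j]}v_j.$$

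Let $\rho_j$ be its residual. Then $X_{[j]}^\top\rho_j=0$ and $\|\rho_j\|\le\|A_{[j]}v_j\|$. The admissible answers are exactly those with

$$F=\Phi(A)+E,\qquad\|X_{[j]}e_j\|\le\beta\|\rho_j\|\quad\text{for every row }e_j\text{ of }E.\tag{2}$$

By Definition 3.1, the next error matrix is

$$\Psi(F)=(I-VV^\top)F(I+\Sigma^{-1}V^\top F)^{-1}.$$

The current estimate satisfies $M_t-M=UF^\top+A(V+F\Sigma^{-1})^\top$. The two terms are orthogonal, so

$$(1-\|F\|)\|A\|_F\le\|M_t-M\|_F\le\|F\|_F+(1+\|F\|)\|A\|_F.\tag{3}$$

**Lemma B.1.** *Let $\|F\|_F,\|F'\|_F\le1/2$.*

- *Part 1. $\dfrac{\|(I-VV^\top)F\|_F}{1+\|F\|_F}\le\|\Psi(F)\|_F\le\dfrac{\|F\|_F}{1-\|F\|_F}$.*
- *Part 2. $\|\Psi(F')-\Psi(F)\|_F\le4\|F'-F\|_F$.*
- *Part 3. If $\|F\|_{2,\infty}\le r$, and in particular if $F=0$, then $\|\Psi(F')-\Psi(F)\|_{2,\infty}\le2\|F'-F\|_{2,\infty}+8r\|F'-F\|_F$.*

*Proof.* The singular values of $I+\Sigma^{-1}V^\top F$ lie within $\|F\|_F$ of $1$, which gives Part 1.

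Let $Q$ be the inverse of this matrix, and define $Q'$ likewise. Then $\|Q'\|\le2$ and $\|Q'-Q\|\le4\|F'-F\|_F$. Part 2 follows from $F'Q'-FQ=(F'-F)Q'+F(Q'-Q)$. Part 3 follows from the same identity and $\|VV^\top Z\|_{2,\infty}\le r\|Z\|_F$. ∎

## C Fresh Samples

*Proof of Theorem 4.1.* We may assume $\beta\le2$, since a solver need not use its whole allowance. Condition on the past, and suppose that $\|A\|_\star\le\phi\le\delta$. Put $\zeta=\eta+\delta$, so that $\zeta\le cg$.

With probability at least $1-n^{-10}$, the new sample is good and $\|A_{[j]}\|\le C\sqrt p\,\phi$ for all $j$, by (1). All singular values of each $X_{[j]}$ are then $(1\pm C\zeta)\sqrt p$. By (G2),

$$\sum_j\|A_{[j]}v_j\|^2=\sum_i\|V_{[i]}a_i\|^2=(1\pm C\eta)\,p\|A\|_F^2.\tag{4}$$

The normal equations read

$$-X_{[j]}^\top X_{[j]}\Phi(A)_j=U_{[j]}^\top A_{[j]}v_j+\Sigma^{-1}A_{[j]}^\top A_{[j]}v_j.$$

Consequently

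$$\|\Phi(A)\|_F\le C\zeta\|A\|_F,\qquad\sum_j\|\rho_j\|^2=(1\pm C\zeta)\,p\|A\|_F^2,\tag{5}$$

where the first bound follows from (G3) and (4), and the second from the first, (4) and Pythagoras.

By (2), every admissible $F$ now has $\|F\|_F\le(\beta+C\zeta)\|A\|_F$ and $\|F\|_{2,\infty}\le Cr\phi$. Lemma B.1 gives

$$\|\Psi(F)\|_F\le(\beta+C\zeta)\|A\|_F,\qquad\gamma^{-1}\|\Psi(F)\|_{2,\infty}\le C\eta\phi\le\phi/2.\tag{6}$$

**Proof of Part 1.** If $\beta<1$, then (6) gives $\|\Psi(F)\|_\star\le\frac{1+\beta}2\phi$. Iterate, and apply (3).

**Proof of Part 2.** Now $\beta=1+g$. Fix a unit vector $z$. For $\chi\in[0,\beta]$, let $e_j=\pm\chi\|\rho_j\|z/\|X_{[j]}\|$, which satisfies (2). Independent random signs give $\mathbb E\|V^\top E\|_F^2\le r^2\|E\|_F^2$. So we can fix the signs to make $\|V^\top E\|_F\le r\|E\|_F$.

By (5), Lemma B.1 and $r\le\eta$, the norm $\|\Psi(F)\|_F$ is at most $C\zeta\|A\|_F$ at $\chi=0$. It is at least $(\beta-C\zeta)\|A\|_F$ at $\chi=\beta$. By continuity, some $\chi$ makes it equal to $\|A\|_F$. Together with (6), this maintains $\|A_t\|_F=\|A_0\|_F$ and $\|A_t\|_\star\le\delta$. Apply (3). ∎

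## D Stability Under Sample Reuse

Call an error matrix *tame* if $\|A\|_{\rm row}\le d^{-1/2}$. On a good sample, a tame matrix satisfies

$$\|A_{[j]}\|_F\le\sqrt{2/n},\qquad\|\rho_j\|\le r\sqrt{2/n},\qquad\|\Phi(A)_j\|\le3r/\sqrt d.\tag{7}$$

The singular values of $X_{[j]}$ then lie in $[\sqrt p/2,2\sqrt p]$, and the rows of $X$ have norm at most $2r$.

### D.1 Two Lipschitz Bounds

**Lemma D.1.** *Let the sample be good, let $A$ and $A'$ be tame, and put $H=A'-A$.*

- *Part 1. $\|\Phi(A')-\Phi(A)\|_F\le C\lambda\|H\|_F$ and $\|\Phi(A')-\Phi(A)\|_{\rm row}\le Cs\|H\|_{\rm row}$.*
- *Part 2. Let $B$ be the error matrix after an exact step from $A$. Let $B'$ be the error matrix after an admissible step from $A'$ with $\beta\le1$. Then*

$$\|B'-B\|_F\le C(\lambda\|H\|_F+\beta\|A'\|_F),\qquad\|B'-B\|_{\rm row}\le Cs(\|H\|_{\rm row}+\beta\|A'\|_{\rm row}).$$

*Proof.* **Proof of Part 1.** Write $f_j$ and $f'_j$ for the exact solutions. Their residuals satisfy

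$$\rho_j'=\rho_j+H_{[j]}(v_j+\Sigma^{-1}f_j)+X'_{[j]}(f_j'-f_j).$$

Multiply by $X_{[j]}'^\top$ and use both sets of normal equations. This gives

$$-X_{[j]}'^\top X'_{[j]}(f_j'-f_j)=U_{[j]}^\top H_{[j]}v_j+\Sigma^{-1}A_{[j]}'^\top H_{[j]}v_j+X_{[j]}'^\top H_{[j]}\Sigma^{-1}f_j+\Sigma^{-1}H_{[j]}^\top\rho_j.$$

By (7), each of the last three terms has norm at most $Crn^{-1/2}\|H_{[j]}\|$. Since $rn^{-1/2}=\theta p/\sqrt d$,

$$\|f_j'-f_j\|\le\frac4p\|U_{[j]}^\top H_{[j]}v_j\|+\frac{C\theta}{\sqrt d}\|H_{[j]}\|.$$

The Frobenius bound follows from (G3) and $\sum_j\|H_{[j]}\|^2\le2d\|H\|_F^2$. The row bound follows from $\|U_{[j]}\|\le2\sqrt p$ and $\|H_{[j]}\|\le\sqrt{2p}\,\|H\|_{\rm row}$.

**Proof of Part 2.** By (2), the solver error has rows $\|e_j\|\le2\beta\|A'_{[j]}v_j\|/\sqrt p$. Hence $\|E\|_F\le C\beta\|A'\|_F$ by (4), and $\|E\|_{\rm row}\le C\beta s\|A'\|_{\rm row}$. Combine these bounds with Part 1 and Lemma B.1, using $\|\cdot\|_F\le\|\cdot\|_{\rm row}$. ∎

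### D.2 The Exact Run

**Lemma D.2.** *Let $X_0$ be $(1/d)$-warm. With probability at least $1-n^{-15}$, the sample is good and the exact run satisfies $\|A_t\|_F\le2^{-t}/d$ and $\|A_t\|_{\rm row}\le\frac12d^{-1/2}$ for all $t$.*

*Proof.* Put $\delta=1/d$ and $t_0=\lceil\log_2n\rceil$. For each vertex $\nu$, delete its edges and run the recursion given by $\Phi$ and $\Psi$ from $A_0$. Use pseudoinverses where needed, and let an empty regression return $f=0$. Call the iterates $A_t^\nu$ and $F_t^\nu$.

These iterates are independent of $N(\nu)$. By a union bound, we may assume that the sample is good and that (1) holds for every such iterate with $t\le t_0$ whose rows are indexed by the side opposite to $\nu$.

We prove by induction on $t\le t_0$ that

$$\|A_t\|_F\le2^{-t}\delta,\qquad\|A_t\|_{2,\infty}\le\gamma\delta,\qquad\|A_t^\nu-A_t\|_F\le\gamma\delta\quad\text{for all }\nu.\tag{8}$$

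The case $t=0$ is the warm start. Assume (8), drop the index $t$, and put $F=\Phi(A)$. Since $\sqrt n\,\gamma\delta=(d\log n)^{-1/2}$, both $A$ and $A^\nu$ are tame. Also $\|A^\nu\|_\star\le2\delta$. Comparing $A$ with $0$ in Lemma D.1 gives $\|F\|_F\le\delta$ and the first bound at time $t+1$.

For every column $j$, (1) gives $\|A^j_{[j]}\|_F\le C\sqrt p\,\delta$. By (8), the same holds for $A_{[j]}$. Thus $\Phi(A^j)_j$ and $\Phi(A)_j$ have norm at most $Cr\delta=C\eta\gamma\delta$. Part 3 of Lemma B.1 gives the second bound.

For the third bound, put $\Gamma_\nu=\|F^\nu-F\|_F$. By Lemma D.1,

$$\Gamma_\nu\le C\lambda\gamma\delta+\|\Phi(A^\nu)-F^\nu\|_F.$$

If $\nu$ is a column $j$, the last term equals $\|\Phi(A^j)_j\|\le C\eta\gamma\delta$.

Suppose that $\nu$ is a row $i$. Let $X=U+A^i\Sigma^{-1}$, let $x$ and $a$ be the $i$-th rows of $X$ and $A^i$, and let $f_j$ be the rows of $F^i$. Restoring row $i$ adds one equation to each column $j\in N(i)$ and leaves the other columns unchanged. For $j\in N(i)$, the normal equations give

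$$\Phi(A^i)_j-f_j=-(X_{[j]}^\top X_{[j]})^{-1}x\,(\langle a,v_j\rangle+\langle x,f_j\rangle).$$

Therefore

$$\|\Phi(A^i)-F^i\|_F\le\frac{8r}p\left(\|V_{[i]}a\|+2r\|F^i_{[i]}\|_F\right)\le C\theta\gamma\delta+C\theta\eta(\gamma\delta+\Gamma_i),$$

where the second step uses (G2), $\|a\|\le2\gamma\delta$, and (1) with $\|F^i\|_\star\le\delta+\Gamma_i/\gamma$.

In both cases $\Gamma_\nu\le C\eta\gamma\delta$. Part 2 of Lemma B.1 completes the induction.

For $t\ge t_0$, the bound $\|A_t\|_F\le2^{-t}\delta$ already implies $\|A_t\|_{\rm row}\le\delta$. So Lemma D.1 continues the contraction for all time. ∎

### D.3 The Inexact Run

*Proof of Theorem 4.2.* Work on the event of Lemma D.2. Let $A_t'$ be the error matrices of any $(1+\epsilon)$-run, and put $H_t=A_t'-A_t$. Since $\lambda\le2\theta$, Part 2 of Lemma D.1 holds with $\theta$ in place of $\lambda$ and some absolute constant $K\ge2$. Our hypotheses and $\beta^2\le3\epsilon$ give

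$$2K\theta\le1,\qquad\beta\le\theta,\qquad\beta(2Ks)^D\le\tfrac12.$$

We claim that, as long as $A'_0,\dots,A'_{t-1}$ are tame,

$$\|A_t'\|_F\le\frac{(2K\theta)^t}d,\qquad\|H_t\|_F\le\frac{\beta(2K\theta)^t}{\sqrt d},\qquad\|H_t\|_{\rm row}\le\frac{\beta(2Ks)^t}{\sqrt d}.$$

Each bound follows from Lemma D.1 by induction. The first compares $A'_t$ with $0$. The second uses the first and $1/d\le\theta/\sqrt d$. The third uses tameness.

For $t\le D$, use the third bound. For $t\ge D$, use the second, together with $\|H_t\|_{\rm row}\le\sqrt n\|H_t\|_F$ and $\sqrt n\,\theta^D=s^D$. In both cases

$$\|H_t\|_{\rm row}\le\beta(2Ks)^Dd^{-1/2}\le\tfrac12d^{-1/2}.$$

Hence $A_t'$ is tame, and the bounds hold for all $t$. By (3), $\|M_t-M\|_F\le3\|A'_{t-1}\|_F\le(2K\theta)^t$. ∎

## E Instability Under Sample Reuse

Assume the hypotheses of Theorem 4.3, so that $\Sigma=I$ and $r=2\sqrt{k/n}$. The start has error matrix $d^{-3/2}W$ and is therefore $(1/d)$-warm. Lemma D.2 and (3) prove Part 1.

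We use the exact run as a *reference*, normalized as in Section B. Its matrices $Q_t$ satisfy $\|Q_t^{-1}\|\le2$. By (7), its answers have norms in $[r/8,2r]$.

### E.1 Private Children

Fix a row $o$, and let $S_\ell$ be the set of vertices at distance $\ell$ from it. Let $L$ be the largest odd integer with $(2d)^L\le n/2$. Then $3\le L\le D$. For $\nu\in S_\ell$, its *private children* $P(\nu)$ are the vertices of $S_{\ell+1}$ whose only neighbor in $S_\ell$ is $\nu$.

We use the following bound for independent nonnegative random variables [Mau03]:

$$\Pr\Big[\sum Y_i\le\sum\mathbb EY_i-x\Big]\le\exp\Big(-\frac{x^2}{2\sum\mathbb EY_i^2}\Big).\tag{9}$$

**Lemma E.1.** *With probability at least $1-n^{-14}$, the following holds for all $\nu\in S_\ell$ with $1\le\ell<L$. The design rows $x_i$ of every reference regression at $\nu$ satisfy*

$$\sum_{i\in P(\nu)}|\langle x_i,z\rangle|\ge\frac{p\sqrt n}{40}\|z\|\quad\text{for all }z.$$

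*Proof.* By symmetry, let $\nu$ be a column. Expose $S_0,\dots,S_\ell$ by breadth-first search. Unless (G1) fails, their total size is at most $2(2d)^{L-1}\le n/(2d)$. Given such layers, each unexplored row belongs to $P(\nu)$ independently, with probability $p(1-p)^{|S_\ell|-1}\in[p/2,p]$.

Fix a unit vector $z$. By spreadness and Cauchy–Schwarz, the sum of $|\langle u_i,z\rangle|$ over unexplored rows is at least $\sqrt n/2-\sqrt{n/(2d)}\ge\sqrt n/4$. By (9), its sum over $P(\nu)$ is at least $p\sqrt n/16$, except with probability $e^{-d/512}$.

Take a union bound over all $\nu$ and a $\frac1{100}$-net of the sphere of size at most $201^k$. On a good sample, the sum is $3p\sqrt n$-Lipschitz in $z$. It is therefore at least $p\sqrt n/32$ on the whole sphere. By (7), replacing $u_i$ by $x_i$ costs at most $2\sqrt p=2p\sqrt n/\sqrt d$. ∎

### E.2 Steering One Regression

**Lemma E.2.** *There are absolute constants $c_0$ and $C_0$ with the following property. Take a reference regression as in Lemma E.1, with solution $y$, and let $\|\Delta\|\le c_0r$. We can change each design row indexed by $P(\nu)$ by at most $C_0\|\Delta\|/\sqrt k$, leaving the other rows fixed, so that the unique exact solution becomes $y+\Delta$.*

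*Proof.* Let $G$ be the Gram matrix of the design and $\rho$ the residual vector. Put $y'=y+\Delta$ and $\bar y=y'/\|y'\|^2$, so that $\|\bar y\|\le16/r$.

The convex set $\{\sum_{i\in P(\nu)}a_ix_i:\|a\|_\infty\le1\}$ has support function $\sum_{i\in P(\nu)}|\langle x_i,z\rangle|$. By Lemma E.1, it contains the ball of radius $p\sqrt n/40$. So there are coefficient vectors $a$ and $a'$, supported on $P(\nu)$, with

$$\sum a_ix_i=-G\Delta,\quad\|a\|_\infty\le\frac{160\|\Delta\|}{\sqrt n},\qquad\sum a_i'x_i=-\bar y,\quad\|a'\|_\infty\le\frac{640}{rp\sqrt n}.$$

For $|\chi|\le\chi_0:=rp\|\Delta\|/4$, put $b=a+\chi a'$. Then $\|b\|_\infty\le320\|\Delta\|/\sqrt n$ and $\|b\|\le C\sqrt p\,\|\Delta\|$.

Replace $x_i$ by $x_i+b_i\bar y$. The residual at $y'$ becomes $\rho_i'=\rho_i+\langle x_i,\Delta\rangle+b_i$, and

$$\sum_i(x_i+b_i\bar y)\rho_i'=G\Delta+\sum_ib_ix_i+\langle b,\rho'\rangle\bar y=(\langle b,\rho'\rangle-\chi)\,\bar y,$$

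where the first step uses $\sum_i\rho_ix_i=0$, and the second uses the definition of $b$.

By (7), $|\langle b,\rho'\rangle|\le C(d^{-1/2}+c_0)\,rp\|\Delta\|\le\chi_0$ when $c_0$ is small. The intermediate value theorem gives a $\chi$ with $\langle b,\rho'\rangle=\chi$. For this $\chi$, the vector $y'$ satisfies the normal equations.

Each row has moved by at most $C\|\Delta\|/(r\sqrt n)\le C_0\|\Delta\|/\sqrt k$. The design has moved by at most $\|b\|\|\bar y\|\le Cc_0\sqrt p<\sqrt p/2$ in spectral norm. So it keeps full column rank. ∎

### E.3 Building the Run

*Proof of Part 2 of Theorem 4.3.* In addition to the events above, we require two properties.

- Every other row shares at most $30$ neighbors with $o$. This fails with probability at most $n(d^2/n)^{31}\le n^{-14}$.
- $\sigma_{\min}([U\ W]_{[j]})\ge\sqrt p/2$ for all $j$. This follows from the matrix Chernoff bound.

The total failure probability is below $n^{-10}$. The rest of the proof is deterministic.

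**Step 1: the target.** For $j\in S_1=N(o)$, let $y_j$ be the reference answer at step $L$. Let $x_o\ne0$ be row $o$ of the reference design at that step. For a unit vector $w$, put

$$\Delta_j=-\langle w,y_j\rangle w,\qquad y_j^*=y_j+\Delta_j\in w^\perp.$$

For a uniformly random $w$, the probability that some $\|\Delta_j\|$ exceeds $c_0r$ is at most $4de^{-c_0^2k/8}<1$. Also, $\langle x_o,y_j^*\rangle$ is a nonconstant analytic function of $w$ on the sphere, so it almost surely differs from $M_{oj}$. Fix a $w$ such that, for all $j\in S_1$,

$$\|\Delta_j\|\le c_0r,\qquad\langle x_o,y_j^*\rangle\ne M_{oj}.\tag{10}$$

**Step 2: working backward.** We define shifts $\Delta_\nu$ on $S_2,\dots,S_L$ in turn. For $\nu\in S_\ell$ with $1\le\ell<L$, apply Lemma E.2 to its reference regression at step $L+1-\ell$, with shift $\Delta_\nu$. This gives changes $h_i$ for $i\in P(\nu)$. Put $\Delta_i=Q_{L-\ell}^{-\top}h_i$. Vertices of $S_{\ell+1}$ that are not private children get $\Delta_i=0$.

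The largest shift is multiplied by at most $2C_0/\sqrt k\le1$ per layer. So Lemma E.2 applies at every layer, and

$$\|\Delta_j\|^2\le r^2(4C_0^2/k)^{L-1}\quad\text{for }j\in S_L.\tag{11}$$

For $t\le L$, call a vertex solved at step $t$ *relevant* if its distance from $o$ is at most $L+1-t$. Its *ideal answer* is the reference answer, plus $\Delta_\nu$ if the distance equals $L+1-t$. Before step $L$, we normalize with the reference matrices $Q_t$.

Let $2\le t\le L$. All neighbors of a relevant vertex $\nu$ were relevant at step $t-1$. If $\nu\in S_{L+1-t}$, its only shifted neighbors are its private children. Otherwise it has no shifted neighbors. Hence each ideal answer is the unique exact solution for the design formed from the preceding ideal answers. At step $L$, the ideal answers are the $y_j^*$.

**Step 3: the first call.** Put $\delta'=d^{-3/2}$. At step 1, the squared residual of any $y$ in column $j$ is

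$$\|U_{[j]}(y-v_j)+\delta'W_{[j]}y\|^2\ge\frac p4\left(\|y-v_j\|^2+\delta'^2\|y\|^2\right)\ge\frac{pr^2}{128d^3}.$$

Shifting the exact solution by $\Delta_j$ adds at most $4p\|\Delta_j\|^2$. By (11), the relative increase in squared residual is at most

$$512\,d^3(4C_0^2/k)^{L-1}\le d^7(C/k)^D\le\epsilon,$$

where the first step uses $L-1\ge\log_{2d}n-4$, $k\le d$, and $k^{D-\log_{2d}n}\le2^D$. So the ideal answers at step 1 are *strictly admissible*: their residuals are strictly below $1+\epsilon$ times the optimum.

**Step 4: general position.** We have no control over the vertices that are not relevant. We now make sure that their regressions never degenerate.

For $\nu\ne o$, put $N^\circ(\nu)=N(\nu)\setminus(\{o\}\cup S_1)$. This removes at most $30$ neighbors. By (G1), (G2) and $30r^2<p/2$, the set $N^\circ(\nu)$ has more than $k$ elements, and its rows of $U$ or $V$ span $\mathbb R^k$. In particular, the vector of entries observed at $\nu$ on $N^\circ(\nu)$ is nonzero.

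Call a factor $Z$ *generic* if, for every $\nu\ne o$ on the opposite side, appending this vector to $Z_{N^\circ(\nu)}$ gives rank $k+1$. This condition is invariant under normalization. It amounts to the nonvanishing of a nonzero polynomial in the rows outside $\{o\}\cup S_1$.

With a generic design, every regression at $\nu\ne o$ has full rank and a positive optimum. For any ratio $\alpha'>1$, its strictly admissible answers form an open neighborhood of the exact solution. So the next factor can be made generic by arbitrarily small changes to the exact answers. The same holds at step 1 around the ideal answers, by Step 3. At full rank, the exact solution and the optimum are continuous in the design, so strict admissibility survives small changes to the design.

By induction, we can run steps $1,\dots,L-1$ with generic factors and with all relevant answers arbitrarily close to ideal. Row $o$ is solved exactly in these steps.

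By (10), the ideal regressions at step $L$ have positive optima. Hence the $y_j^*$ themselves are strictly admissible for the actual design, once it is close enough to ideal. At step $L$, choose them on $S_1$, and choose admissible answers elsewhere that make the factor generic.

**Step 5: keeping one row large.** From step $L$ on, take $Q_t=I$. We define a run that depends on a parameter $\tau>0$ and whose answers have the form

$$x_o=w/\tau,\qquad y_j=y_j^0+\tau M_{oj}w\quad(j\in S_1),\qquad y_j^0\in w^\perp.\tag{12}$$

The vectors $y_j^0$ and all other answers may vary with the step, but they do not depend on $\tau$. At step $L$, take $y_j^0=y_j^*$. This is admissible for small $\tau$ by Step 4.

*Row steps.* By (12), $\langle x_o,y_j\rangle=M_{oj}$ for every $j\in N(o)$. So $x_o=w/\tau$ is an exact solution. For the other rows, choose generic answers that are strictly admissible for the design at $\tau=0$. They remain admissible for small $\tau$.

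*Column steps.* The regressions outside $S_1$ do not involve $\tau$, and we choose generic admissible answers for them. For $j\in S_1$, let $y_j^0$ minimize the squared residual on $N(j)\setminus\{o\}$ over $y\in w^\perp$. By genericity, the minimum $m_j$ is positive. The answer in (12) fits the entry $(o,j)$ exactly, so its squared residual tends to $m_j$ as $\tau\to0$.

The optimal squared residual has the same limit. Indeed, the exact minimizers stay bounded, because the rows indexed by $N(j)\setminus\{o\}$ have full rank. Their residual at $(o,j)$ also stays bounded, so their limit points lie in $w^\perp$. Thus the approximation ratio of our answer tends to $1$.

There are finitely many regressions up to step $T$. So the entire run is admissible for all small $\tau$, with any prescribed ratio $\alpha'>1$ after step 1.

Finally, let $L<t\le T$. The rows of the current right factor outside $S_1$ do not depend on $\tau$, and they span $\mathbb R^k$ by genericity. One of them has $\langle w,y_j\rangle\ne0$. Then $|(M_t)_{oj}|=|\langle w,y_j\rangle|/\tau\to\infty$. Choose $\tau$ so small that all these finitely many errors exceed $R$. ∎

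### E.4 Random Instances Are Spread

**Lemma E.3.** *Let $k\le n^{1/4}$, and let $S\in\{\pm1\}^{n\times2k}$ and $S'\in\{\pm1\}^{n\times k}$ be uniformly random. With probability $1-o(1)$, the matrices $[U\ W]=S(S^\top S)^{-1/2}$ and $V=S'(S'^\top S')^{-1/2}$ form a spread triple.*

*Proof.* The matrix Chernoff bound gives $\|S^\top S/n-I\|=o(1)$. So all rows of $U$ and $W$ have norm $(1+o(1))\sqrt{k/n}$.

For a unit vector $z$, each coordinate of $Sz$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, its expected absolute value is at least $1/\sqrt3$. By (9), $\|Sz\|_1\ge0.56n$ except with probability $e^{-cn}$.

The map $z\mapsto\|Sz\|_1$ is $2n$-Lipschitz. A union bound over a $\frac1{100}$-net therefore gives $\|Sz\|_1\ge0.54n$ on the whole sphere. This implies the $\ell_1$ bound for $U$. The argument for $V$ is the same. ∎
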